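# Widths of ε-Subdifferentials and the Complexity of Convex Minimization

Claude

*Autonomous unpublished manuscript*

Let the Kolmogorov $n$-widths of the $\eta$-subdifferentials of a convex function on Euclidean space be at most $w(n,\eta)$, where $w$ is nondecreasing and $w/\sqrt\eta$ is nonincreasing in $\eta$. For every such $w$ we determine, up to logarithmic factors, how many subgradient evaluations a deterministic method needs in high dimension to reach accuracy $\varepsilon$. Unless the classical bound for Lipschitz functions is smaller, the answer is the least $N$ such that $R\,w(n,n\varepsilon/N)\le\varepsilon\sqrt N$ for some $n\le N$. Here $R$ is a known bound on the distance to a minimizer. One algorithm, which is not told $w$, attains the latter bound up to logarithms. As an application we find the complexity exponent of convex minimax problems with smooth pieces that depend smoothly on a parameter in a cube.

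## 1. INTRODUCTION

The subgradient projection algorithms of Sreedharan [18, 19] minimize a maximum of finitely many differentiable convex functions under convex constraints. Their search directions come from the gradients of the pieces that are within some $\eta$ of being active. These gradients belong to the $\eta$-subdifferential of the objective. In [20] strict convexity was removed from the hypotheses, and all cluster points were shown to be minimizers. That theorem does not say how much work is needed. In this paper we ask which property of the $\eta$-subdifferentials governs the least possible work.

The classical answers use their size or their dimension. Lipschitz functions cost $\varepsilon^{-2}$ subgradient evaluations, smooth ones $\varepsilon^{-1/2}$, and functions of $d$ variables $d\log(1/\varepsilon)$; Hölder classes lie between the first two. See [14, 6, 16]. We show that these powers of $\varepsilon$ and $d$ are instances of a single formula involving Kolmogorov widths. The subspaces that realize the widths may change arbitrarily from point to point, and the algorithm is not told what they are.

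The formula also gives rates that we have not found elsewhere. Suppose that $v(x)=\max_{s\in[0,1]^k}\varphi(x,s)$, where $\varphi$ is smooth and convex in $x$ and $\nabla_x\varphi$ is of class $C^\alpha$ in $s$. Put $a=\alpha/k$. The optimal deterministic exponent of $1/\varepsilon$ in high dimension is then $2/(1+2a)$ for $a\le1/2$, and $(2+2a)/(1+4a)$ for $a\ge1/2$.

The closest earlier work is as follows. Zhang and Sra [21] and Lin and Zhang [9] treat convex functions with $r$ unknown smooth pieces. Under quadratic growth with modulus $\mu$, the bound in [9] is $O(r\sqrt{L/\mu}\,\log(1/\varepsilon))$. The splitting of space into smooth and nonsmooth directions comes from [8]. Cutting planes and acceleration are combined in [2], and in [4] for a known block of low dimension. Spectral decay is exploited in [3, 10], and the thinness of the domain in [11].

Our algorithm has the accelerated proximal scheme of [5, 13] as its outer loop. Its inner loop is a Gaussian form of the center of gravity method [14]. The lower bound uses the resisting oracle of [14] and, as in [6], a smoothed maximum. The new point there is to smooth on all scales of a binary tree, which controls all the widths at once. Tree regularizers of this kind were used for other purposes in [7, 1].

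We count only oracle calls. The algorithm uses exact centroids of log-concave densities, and we make no claim about arithmetic cost. The lower bounds concern deterministic methods.

## 2. MAIN RESULT

The norm $|\cdot|$ is Euclidean. For a convex $v:\mathbb R^d\to\mathbb R$ and a compact $E\subset\mathbb R^d$ put

$$\partial_\eta v(z)=\{g\mid v(x)\ge v(z)+g\cdot(x-z)-\eta\ \ \forall x\},\qquad d_n(E)=\min_{\dim V\le n}\ \max_{g\in E}\operatorname{dist}(g,V),$$

where $V$ runs over linear subspaces.

A *call* at $x\in\mathbb R^d$ returns $v(x)$ and an arbitrary subgradient $g$ at $x$. The *cut* at $x$ is the affine minorant $x'\mapsto v(x)+g\cdot(x'-x)$. An *$\varepsilon$-solution* is a point at which $v\le\min v+\varepsilon$. The *complexity* of a class is the least number of calls with which a deterministic algorithm finds an $\varepsilon$-solution for each member of the class, whichever subgradients are returned.

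**2.1. DEFINITION.** A *profile* is a function $w(n,\eta)\in[0,\infty]$ of $n=1,2,\dots$ and $\eta>0$ such that, for each $n$, $w(n,\eta)$ is nondecreasing and $w(n,\eta)/\sqrt\eta$ is nonincreasing in $\eta$.

Fix $x_0\in\mathbb R^d$ and $G,R>0$, and let $B$ be the closed ball of radius $6R$ about $x_0$. The class $\mathcal F(w,G,R)$ consists of the convex functions $v:\mathbb R^d\to\mathbb R$ that have a minimizer $x^*$ with $|x^*-x_0|\le R$, are $G$-Lipschitz on $B$, and satisfy

$$d_n(\partial_\eta v(z))\le w(n,\eta)\qquad\text{for all } z\in B,\ n\ge1,\ \eta>0 .$$

We assume throughout that $0<\varepsilon\le GR$, since otherwise $x_0$ is an $\varepsilon$-solution. Write

$$\gamma=GR/\varepsilon,\qquad \Lambda=\log(336\gamma).$$

Let $N$ be the least positive integer such that

$$R\,w(n,\,n\varepsilon/N)\le\varepsilon\sqrt N\qquad\text{for some } n\in\{1,\dots,N\}, \tag{2.1.1}$$

with $N=\infty$ if there is none. Put $N^*=\min\{N,\lceil\gamma^2\rceil\}$.

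**2.2. THEOREM.** *There is an absolute constant $C$ such that the following hold for every profile $w$.*

(a) *In every dimension, the complexity of $\mathcal F(w,G,R)$ is at most $CN^*\Lambda^2$.*

(b) *If $d\ge N^*>32$, it is at least $(N^*-1)/(64\log_2N^*)$.*

The upper bound comes from the following procedure, whose parameters are positive integers $T$ and $K$.

**2.3. ALGORITHM.**

*Step* 1: Set $\lambda=\varepsilon T^2/(4R^2)$, $\delta=\varepsilon/(2T)$, $z_0=u_0=x_0$ and $k=1$.

*Step* 2: Let $y=y_k=((k-1)z_{k-1}+2u_{k-1})/(k+1)$. For any convex function $m$ write

$$D(m)=\min_x\Big\{m(x)+\frac\lambda2|x-y|^2\Big\},\qquad\text{and let}\quad Q(x)=v(x)+\frac\lambda2|x-y|^2 .$$

Call the oracle at $y$. Let $z=y$, and let $\ell$ be the cut at $y$.

*Step* 3: Let $\Delta=Q(z)-D(\ell)$. If $\Delta\le\delta$, go to Step 6. Otherwise begin a new *stage*, with $\eta=\max\{\delta,\Delta/2\}$, $\beta=\eta/K$ and $m=\ell$.

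*Step* 4: Call the oracle at the centroid $\bar x$ of the probability density proportional to

$$\exp\big(-[m(x)+\tfrac\lambda2|x-y|^2]/\beta\big). \tag{2.3.1}$$

If $Q(\bar x)-D(m)>\eta$, go to Step 5. Otherwise let $x_m$ attain $D(m)$, set

$$z=\bar x,\qquad \ell(x)=m(x_m)+\lambda(y-x_m)\cdot(x-x_m),$$

and go to Step 3. Note that $\ell\le m\le v$ and $D(\ell)=D(m)$.

*Step* 5: Replace $m$ by the maximum of $m$ and the cut at $\bar x$. If the present stage has made $6K$ calls, abandon the run. Otherwise go to Step 4.

*Step* 6: Set $z_k=z$ and $u_k=u_{k-1}-k\nabla\ell/(2\lambda)$. If $k=T$, return $z_T$. Otherwise increase $k$ by one and go to Step 2.

**2.4. THEOREM.** *Run Algorithm 2.3 with $(T,K)=(2^i,2^j)$, $i,j\ge0$, in order of increasing $i+j$, until some run returns a point. This procedure uses only $x_0$, $R$ and $\varepsilon$. If $v\in\mathcal F(w,G,R)$ and $N<\infty$, it returns an $\varepsilon$-solution after at most $CN\Lambda^2\log(N\Lambda)$ calls, with $C$ absolute.*

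*Proof of Theorems 2.2(a) and 2.4.* By Lemma 3.1 below, every run makes at most $19TK\Lambda$ calls, and any point returned is an $\varepsilon$-solution.

Let $n$ be as in (2.1.1), and let $T$ be a power of two in $[N/n,2N/n]$. Then $\delta\le n\varepsilon/N$ and $\lambda\delta=\varepsilon^2T/(8R^2)$. Hence

$$w(n,\delta)^2/(\lambda\delta)\le 8N/T\le 8n .$$

By Lemma 3.4, the run is not abandoned if $K\ge(6\Lambda+18432)n$. So there is a successful pair of powers of two with $TK=O(N\Lambda)$, and its run makes $O(N\Lambda^2)$ calls.

The projected subgradient method on the ball of radius $R$ needs at most $\lceil\gamma^2\rceil$ calls [14]. The better of the two methods gives Theorem 2.2(a). There are $l+1$ pairs with $TK=2^l$, and summing over $l$ gives Theorem 2.4. ∎

Theorem 2.2(b) is proved in Section 4.

## 3. THE LEMMAS

In this section $v\in\mathcal F(w,G,R)$ and $v^*=\min v$. The minimizer of the current function $Q$ is $z^*$, and $Q^*=Q(z^*)$. We use two published facts.

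*Grünbaum's inequality* [12, Lemma 5.12]. Under a log-concave probability density, every half-space containing the centroid has probability at least $1/e$.

*Šidák's inequality* [17]. If $Y_1,\dots,Y_M$ are jointly Gaussian with mean zero, then $\Pr(|Y_i|\le t_i\ \forall i)\ge\prod_i\Pr(|Y_i|\le t_i)$.

**3.1. LEMMA.** *Let $T$ and $K$ be arbitrary. In every iteration that is begun, $y$ and $z^*$ lie within $5R$ of $x_0$, and every stage has $\delta\le\eta\le G^2/\lambda$. The run makes at most $19TK\Lambda$ calls. If it returns a point, that point is an $\varepsilon$-solution.*

*Proof.* Put $a_k=k/(2\lambda)$ and $A_k=k(k+1)/(4\lambda)$. Then

$$A_k=A_{k-1}+a_k,\qquad \lambda a_k^2\le A_k,\qquad A_ky_k=A_{k-1}z_{k-1}+a_ku_{k-1}.$$

Suppose that iteration $k$ is completed with the minorant $\ell$, and let $g=\nabla\ell$. Since $D(\ell)=\ell(y_k)-|g|^2/(2\lambda)$, Step 3 gives

$$v(z_k)\le\ell(y_k)-|g|^2/(2\lambda)+\delta .$$

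Also

$$A_k\ell(y_k)\le A_{k-1}v(z_{k-1})+a_kv^*+a_k\,g\cdot(u_{k-1}-x^*).$$

As $u_k=u_{k-1}-a_kg$, the quantity $E_k=A_k(v(z_k)-v^*)+\frac12|u_k-x^*|^2$ satisfies $E_k\le E_{k-1}+A_k\delta$. Therefore

$$E_k\le R^2/2+\varepsilon A_T/2 .$$

Now $R^2/\varepsilon\le A_T\le2R^2/\varepsilon$. It follows that $|u_k-x^*|\le\sqrt3R$ and, if iteration $T$ is completed, that $v(z_T)-v^*\le\varepsilon$.

The proximal map is nonexpansive and fixes $x^*$, so $|z^*-x^*|\le|y-x^*|$. Since $D(\ell)\le Q^*$, strong convexity gives $|z_k-z^*|\le\sqrt{2\delta/\lambda}=2RT^{-3/2}$. By induction,

$$|y_k-x^*|\le\sqrt3R+2(k-1)RT^{-3/2}\le4R .$$

This locates $y$ and $z^*$.

In particular the subgradient at $y$ has norm at most $G$. So the first value of $\Delta$ in an iteration is at most $G^2/(2\lambda)\le4\gamma^2\delta$. A completed stage replaces $\Delta$ by at most $\eta=\max\{\delta,\Delta/2\}<\Delta$. Thus $\eta\le G^2/\lambda$, and an iteration has at most $\lceil\log_2(4\gamma^2)\rceil\le3\Lambda$ stages. The run makes at most $T(1+18K\Lambda)$ calls. ∎

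For the rest of the section, fix a stage. Let $\sigma^2=\beta/\lambda$, let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and define

$$\Psi(m)=-\beta\log\mathbb E\exp\big(-m(y+\sigma\xi)/\beta\big).$$

Direct integration shows that $\Psi(\ell)=D(\ell)$ when $\ell$ is affine.

**3.2. LEMMA.** *Let $\bar x$ be as in Step 4, and let $m^+$ be the maximum of $m$ and the cut at $\bar x$. Then*

$$Q(\bar x)\le\Psi(m)+\beta\qquad\text{or}\qquad\Psi(m^+)\ge\Psi(m)+0.45\,\beta .$$

*Proof.* Let $X$ have the density (2.3.1). For every vector $b$,

$$1=\mathbb E\,e^{\sigma b\cdot\xi-\sigma^2|b|^2/2}=e^{-\Psi(m)/\beta}\;\mathbb E\,e^{m(X)/\beta+b\cdot(X-y)-\sigma^2|b|^2/2}.$$

Take $b=(\bar x-y)/\sigma^2$ and apply Jensen's inequality. This gives

$$\Psi(m)\ge\mathbb E\,m(X)+\tfrac\lambda2|\bar x-y|^2 .$$

So the first alternative holds if $v(\bar x)\le\mathbb E\,m(X)+\beta$.

Suppose instead that $v(\bar x)>\mathbb E\,m(X)+\beta$. Let $Y=m(X)+\beta Z$, where $Z$ is an independent exponential variable of mean one. The density of $(X,Y)$ is proportional to $\exp(-t/\beta-|x-y|^2/(2\sigma^2))$ on the epigraph $\{t\ge m(x)\}$, and so is log-concave. Its centroid $(\bar x,\mathbb E\,m(X)+\beta)$ lies strictly below the graph of the new cut. By Grünbaum's inequality,

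$$e^{-(\Psi(m^+)-\Psi(m))/\beta}=\Pr\big(Y\ge m^+(X)\big)\le1-1/e<e^{-0.45}. \qquad∎$$

The widths enter only through the next lemma.

**3.3. LEMMA.** *Suppose that for some $n\ge1$*

$$K\ge6n\Lambda\qquad\text{and}\qquad K\ge2304\,w(n,\delta)^2/(\lambda\delta). \tag{3.3.1}$$

*If $m$ is the maximum of at most $6K+1$ affine minorants of $v$, then*

$$\Psi(m)\le\tfrac12\big(Q^*+D(m)\big)+\tfrac\eta2-\beta. \tag{3.3.2}$$

*Proof.* Let the minorants be $\ell_i$, with slopes $g_i$ and errors $e_i=v(z^*)-\ell_i(z^*)\ge0$. Choose a subgradient $h_0$ of $v$ at $z^*$. Put $\tau=\eta/2$ and

$$h_i=(\tau g_i+e_ih_0)/(\tau+e_i).$$

This is the slope of an affine minorant whose error at $z^*$ is $\tau e_i/(\tau+e_i)\le\eta$. Hence $h_0$ and all the $h_i$ belong to $\partial_\eta v(z^*)$. Consider the symmetric event

$$\mathcal A=\{\,|h_i\cdot\xi|\le\eta/(8\sigma)\ \text{ for all } i\ge0\,\}.$$

Since $\tau g_i=(\tau+e_i)h_i-e_ih_0$, on $\mathcal A$ we have $2\sigma|g_i\cdot\xi|\le\tau+e_i$. Thus

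$$m(z^*+2\sigma\xi)\le v(z^*)+\eta/2\qquad\text{on }\mathcal A. \tag{3.3.3}$$

We next bound $\Pr(\mathcal A)$ from below. Choose $V$ of dimension at most $n$ such that every $h_i$ is within $w(n,\eta)$ of $V$. Split $\xi=\xi'+\xi''$ into its independent components in $V$ and $V^\perp$.

Because $\eta\ge\delta$ and $w$ is a profile, $w(n,\eta)^2/\eta\le w(n,\delta)^2/\delta$. With (3.3.1) this gives $\sigma w(n,\eta)\le\eta/48$. So $\eta/(16\sigma)$ is at least three standard deviations of each $h_i\cdot\xi''$. By Šidák's inequality,

$$\Pr\big(|h_i\cdot\xi''|\le\eta/(16\sigma)\ \ \forall i\big)\ge0.997^{\,6K+2}\ge e^{-0.032K}. \tag{3.3.4}$$

The ball of radius $R$ about $z^*$ lies in $B$, so $|h_i|\le G+\eta/R$. Put $\rho=\eta/(16\sigma(G+\eta/R))$. We have $\sigma\sqrt n\le\sqrt{\eta/\lambda}$, $\lambda\eta\ge\varepsilon^2/(8R^2)$ and $\eta\le G^2/\lambda$. Therefore

$$\frac{\sqrt n}{\rho}\le16\Big(\frac G{\sqrt{\lambda\eta}}+\frac{G}{\lambda R}\Big)\le16(3\gamma+4\gamma)=112\gamma .$$

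A standard normal variable lies in $[-t,t]$ with probability at least $t/3$ when $t\le1$. Applying this to each coordinate of $\xi'$ gives

$$\Pr(|\xi'|\le\rho)\ge(336\gamma)^{-n}=e^{-n\Lambda}\ge e^{-K/6}. \tag{3.3.5}$$

The events in (3.3.4) and (3.3.5) are independent, and together they imply $\mathcal A$. Since $K\ge6\Lambda>34$,

$$-\log\Pr(\mathcal A)\le K/6+0.032K\le K/4-1. \tag{3.3.6}$$

Finally, let $x_m$ attain $D(m)$, and put $z^\circ=(z^*+x_m)/2$. Translating the Gaussian gives

$$e^{-\Psi(m)/\beta}=\mathbb E\exp\Big(-\frac{m(z^\circ+\sigma\xi)+\frac\lambda2|z^\circ-y|^2}{\beta}-\frac{(z^\circ-y)\cdot\xi}{\sigma}\Big).$$

The point $z^\circ+\sigma\xi$ is the midpoint of $x_m$ and $z^*+2\sigma\xi$. By convexity and (3.3.3), the numerator of the first fraction is at most $(Q^*+D(m))/2+\eta/4$ on $\mathcal A$. By symmetry, $\mathbb E[1_{\mathcal A}e^{b\cdot\xi}]\ge\Pr(\mathcal A)$ for every $b$. Hence

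$$\Psi(m)\le\tfrac12(Q^*+D(m))+\eta/4-\beta\log\Pr(\mathcal A).$$

Now (3.3.2) follows from (3.3.6) and $\beta K=\eta$. ∎

**3.4. LEMMA.** *If (3.3.1) holds for some $n$, the run is not abandoned.*

*Proof.* Suppose that the first alternative of Lemma 3.2 occurs in Step 4. By (3.3.2) and $Q^*\le Q(\bar x)$,

$$Q(\bar x)\le\tfrac12(Q(\bar x)+D(m))+\eta/2 .$$

So $Q(\bar x)-D(m)\le\eta$, and the stage is completed. Consequently every visit to Step 5 raises $\Psi$ by at least $0.45\beta$.

The stage begins with $\Psi(\ell)=D(\ell)\ge Q^*-2\eta$. After $6K$ visits to Step 5 we would have $\Psi(m)\ge Q^*+0.7\eta$. This contradicts (3.3.2), since $D(m)\le Q^*$. ∎

## 4. THE LOWER BOUND

For $\mu>0$ define the smoothed maximum

$$M_\mu(s,t)=\max_{0\le q\le1}\{qs+(1-q)t+\mu q(1-q)\}.$$

It is convex, nondecreasing in each argument, and at least $\max\{s,t\}$. If $s-t\ge\mu$, the maximizer is $q=1$ and the value is $s$. The symmetric statement holds when $t-s\ge\mu$.

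Put $b_h=h2^{h-1}$ and $c_h=b_h+2^h$, so that $b_{h+1}=b_h+c_h$. Define convex functions $F_h$ on $\mathbb R^{2^h}$ by

$$F_0(x)=x,\qquad F_{h+1}(x',x'')=M_{2^h}\big(F_h(x'),\,F_h(x'')-c_h\big).$$

Fix $H\ge1$, and write $S=2^H$, $F=F_H$ and $\Gamma=b_H-b_{H-1}=(H+1)S/4$.

Regard the coordinates as the leaves of a binary tree. A node $\nu$ of height $h+1$ has $|\nu|=2^{h+1}$ leaves below it, and children $\nu'$ and $\nu''$. For a probability vector $p\in\mathbb R^S$, let $p_\nu$ be the mass below $\nu$. Let $q_\nu=p_{\nu'}/p_\nu$, chosen arbitrarily in $[0,1]$ if $p_\nu=0$.

Unfolding the recursion gives

$$F(z)=\max_p\{p\cdot z-\Omega(p)\},\qquad \Omega(p)=\sum_{h=0}^{H-1}\ \sum_{|\nu|=2^{h+1}}\Big(c_hp_{\nu''}-2^h\frac{p_{\nu'}p_{\nu''}}{p_\nu}\Big),$$

with $0/0=0$. The function $\Omega$ is continuous and convex on the simplex, so it is the conjugate of $F$. Thus $\partial_\eta F(z)$ consists of the probability vectors $p$ with $F(z)-p\cdot z+\Omega(p)\le\eta$.

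**4.1. LEMMA.** *For all $z$, $n\ge1$ and $\eta>0$,*

$$d_n(\partial_\eta F(z))\le\min\{1,\ 2\sqrt{H\eta/n}\}.$$

*Moreover, $F$ is differentiable and its gradient is $2H$-Lipschitz.*

*Proof.* Probability vectors have norm at most one, which gives the first bound.

Let $q^0_\nu$ be the maximizer used at the node $\nu$ in evaluating $F(z)$, and let $p^0$ be the resulting probability vector. At a node of height $h+1$, using $q$ in place of $q_\nu^0$ loses at least $2^h(q-q^0_\nu)^2$. Induction on the height therefore gives

$$F(z)-p\cdot z+\Omega(p)\ge\sum_{h=0}^{H-1}\eta_h,\qquad \eta_h=\sum_{|\nu|=2^{h+1}}2^hp_\nu(q_\nu-q^0_\nu)^2. \tag{4.1.1}$$

Call a node, possibly a leaf, *heavy* if $p^0_\nu>|\nu|/n$. Call it *light* if neither it nor any of its ancestors is heavy. The maximal heavy nodes have disjoint sets of leaves and total $p^0$-mass at most one. So at most $n-1$ leaves fail to be light. Let $V$ be spanned by $p^0$ and the coordinate vectors of those leaves. Then $\dim V\le n$.

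Let $p\in\partial_\eta F(z)$. Let $\omega_h$ be the Euclidean norm of the vector $(p_\nu-p^0_\nu)$ indexed by the light nodes of height $h$. Then $\omega_H=0$ and $\operatorname{dist}(p,V)\le\omega_0$. At any internal node,

$$\begin{pmatrix}p_{\nu'}-p^0_{\nu'}\\ p_{\nu''}-p^0_{\nu''}\end{pmatrix}=(p_\nu-p^0_\nu)\begin{pmatrix}\tilde q\\1-\tilde q\end{pmatrix}+\min\{p_\nu,p_\nu^0\}\,(q_\nu-q^0_\nu)\begin{pmatrix}1\\-1\end{pmatrix},$$

where $\tilde q=q_\nu$ if $p_\nu\ge p_\nu^0$, and $\tilde q=q_\nu^0$ otherwise. The vector $(\tilde q,1-\tilde q)$ has norm at most one. If $\nu$ is light and of height $h+1$, then

$$\min\{p_\nu,p^0_\nu\}^2\le p_\nu p_\nu^0\le p_\nu2^{h+1}/n .$$

The parent of a light node is light, so the triangle inequality gives

$$\omega_h\le\omega_{h+1}+2\sqrt{\eta_h/n}.$$

Summing over $h$, and using the Cauchy–Schwarz inequality and (4.1.1), we obtain $\omega_0\le2\sqrt{H\eta/n}$.

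When $n=1$, every node is light, and we have proved that $|p-p^0|^2\le4H\eta$. Letting $\eta\to0$ shows that $F$ is differentiable, with $\nabla F(z)=p^0$. Taking $p=\nabla F(x)$ gives

$$|\nabla F(x)-\nabla F(z)|^2\le4H\big(F(z)-F(x)-\nabla F(x)\cdot(z-x)\big).$$

Add the same inequality with $x$ and $z$ exchanged to get the Lipschitz constant $2H$. ∎

**4.2. LEMMA.** *The function $f(x_1,\dots,x_{S-1})=F(x_1,\dots,x_{S-1},0)+b_H$ has the following properties.*

(i) *$f\ge0$, and $f(-2\Gamma,\dots,-2\Gamma)=0$.*

(ii) *If $x_{S/2}=0$, then $f(x)\ge\Gamma$.*

(iii) *If $x_i=0$ for all $i\ge t$, then $\nabla f(x)$ is supported in $\{1,\dots,t\}$.*

*Proof.* Induction on $h$ gives

$$F_h(c,\dots,c)=c,\qquad F_h(x)\ge x_{2^h}-b_h. \tag{4.2.1}$$

Hence $f\ge0$. Since $F(x',x'')\ge F_{H-1}(x')$, part (ii) also follows.

For $h<H$ we have $2\Gamma=b_H+2^{H-1}\ge b_{h+1}+2^h$. So $M_{2^h}(-2\Gamma,-b_{h+1})=-b_{h+1}$. By induction, $F_h(-2\Gamma,\dots,-2\Gamma,0)=-b_h$ for $h\le H$, which completes (i).

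We prove the analogue of (iii) for $F_h$ and $t\le 2^h$, by induction on $h$. Consider $F_{h+1}(x',x'')$. If $t>2^h$, apply the induction hypothesis to $x''$. If $t\le2^h$, then $x''=0$ and the last coordinate of $x'$ is zero. By (4.2.1),

$$F_h(x')-\big(F_h(x'')-c_h\big)\ge c_h-b_h=2^h .$$

The maximizer at the root is then $q=1$, so the gradient is $(\nabla F_h(x'),0)$. Apply the induction hypothesis to $x'$. ∎

Take $x_0=0$, an integer $r\ge1$, and orthonormal vectors $u_{j,i}\in\mathbb R^d$ for $1\le j\le r$ and $1\le i<S$. Define

$$v_j(x)=\frac{2\varepsilon}\Gamma f\big(\rho\,u_{j,1}\cdot x,\dots,\rho\,u_{j,S-1}\cdot x\big),\qquad \rho=\frac{2\Gamma\sqrt{rS}}R,\qquad v=\max_jv_j. \tag{4.2.2}$$

By Lemma 4.2(i), $v$ attains its minimum, zero, within distance $R$ of the origin. By Lemma 4.1 and $\Gamma\le HS/2$, each $v_j$ is $G_0$-Lipschitz and has an $L_0$-Lipschitz gradient, where

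$$G_0=4\varepsilon\sqrt{rS}/R,\qquad L_0=8H^2\varepsilon rS^2/R^2. \tag{4.2.3}$$

**4.3. LEMMA.** *Let $d\ge2rS$. For every deterministic algorithm making fewer than $rS/2$ calls, there is a function (4.2.2) on which it fails to find an $\varepsilon$-solution. The oracle may be required to return the gradient of a maximizing $v_j$.*

*Proof.* We choose the vectors during the run, for each $j$ in order of increasing $i$. Each is taken orthogonal to all earlier vectors and to all points submitted so far, including the current one.

At a call $x$, the vectors not yet chosen will be orthogonal to $x$. So all the values $v_j(x)$ are already determined. Select a maximizing $j$ and choose its next vector, if one remains. By Lemma 4.2(iii), $\nabla v_j(x)$ is now determined, and we return it.

When the algorithm stops, some $j$ has received at most $S/2-1$ vectors. Choose all the remaining vectors orthogonal to the output as well. There is room for this because $d\ge2rS$. By Lemma 4.2(ii), $v\ge2\varepsilon$ at the output. ∎

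**4.4.** *Proof of Theorem 2.2(b).* Let $N_1=N^*-1\ge32$. Then $N_1<N$ and $N_1\le\gamma^2$. Since (2.1.1) fails for $N_1$,

$$w(n,n\varepsilon/N_1)>\varepsilon\sqrt{N_1}/R\qquad(n\le N_1).$$

The two monotonicity properties of a profile now give, for all $n\le N_1$ and $\eta>0$,

$$w(n,\eta)\ge\frac\varepsilon R\min\Big\{\sqrt{N_1},\ N_1\sqrt{\frac\eta{n\varepsilon}}\Big\}. \tag{4.4.1}$$

Let $H\ge1$ be the largest integer with $16H2^H\le N_1$, and take $r=1$ in (4.2.2). Then $G_0\le\varepsilon\sqrt{N_1}/R\le G$.

Up to an additive constant, $v(x)=cF(Jx)$, where $c=2\varepsilon/\Gamma$ and $J$ is linear with $c\|J\|=G_0$. The conjugate of $x\mapsto cF(Jx)$ at $g$ is $\min\{c\,\Omega(p)\mid cJ^{\mathsf T}p=g\}$. Hence

$$\partial_\eta v(z)=cJ^{\mathsf T}\partial_{\eta/c}F(Jz).$$

Lemma 4.1 and $\Gamma\le HS/2$ yield

$$d_n(\partial_\eta v(z))\le\frac\varepsilon R\min\Big\{4\sqrt S,\ 4HS\sqrt{\frac\eta{n\varepsilon}}\Big\}.$$

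By (4.4.1), this is at most $w(n,\eta)$ when $n\le N_1$. When $n>N_1$ the width is zero, because $J$ has rank $S-1$. So all these functions belong to $\mathcal F(w,G,R)$.

Since $d\ge2S$, Lemma 4.3 shows that the complexity is at least $S/2$. By the maximality of $H$,

$$S/2>N_1/(64(H+1))\ge N_1/(64\log_2N^*). \qquad∎$$

## 5. APPLICATIONS

We begin with pure powers, for which (2.1.1) can be solved exactly.

**5.1. COROLLARY.** *Let $G=R=1$ and $w(n,\eta)=n^{-a}\eta^b$, where $a\ge0$ and $0\le b\le1/2$. Up to logarithmic factors, the complexity in sufficiently high dimension is*

$$\varepsilon^{-(2-2b)/(1+2\max\{a,b\})}.$$

*Proof.* Condition (2.1.1) reads $n^{b-a}N^{-b-1/2}\le\varepsilon^{1-b}$. The best choice is $n=1$ if $b\ge a$, and $n=N$ otherwise. The resulting $N$ is at most $\lceil\varepsilon^{-2}\rceil$. Apply Theorem 2.2. ∎

With $a=0$ and $b=\nu/(1+\nu)$ we recover the exponent $2/(1+3\nu)$ for $\nu$-Hölder gradients. The corollary also shows that, in these classes, decay of the widths does not improve the exponent at all until $a$ exceeds $b$.

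Widths are easy to estimate from upper bounds on $v$.

**5.2. LEMMA.** *Suppose that $\dim V\le n$ and that $v(z+u)\le v(z)+A|u|+L|u|^2/2$ for all $u\perp V$, where $A,L\ge0$. Then $d_n(\partial_\eta v(z))\le A+\sqrt{2L\eta}$.*

*Proof.* Let $g\in\partial_\eta v(z)$. Take $u$ of length $t$ in the direction of the component of $g$ orthogonal to $V$. Then $\operatorname{dist}(g,V)\le A+Lt/2+\eta/t$. Take the infimum over $t>0$. ∎

We now turn to minimax problems with a continuum of pieces. Write $\alpha=j+\theta$, with $j\ge0$ an integer and $0<\theta\le1$. The $C^\alpha$ norm of a map into $\mathbb R^d$ is the least bound for the norms of its partial derivatives of order at most $j$ and for the $\theta$-Hölder constants of those of order $j$.

**5.3. THEOREM.** *Fix an integer $k\ge1$ and $\alpha,G,L,R>0$. Consider the functions*

$$v(x)=\max_{s\in[0,1]^k}\varphi(x,s)$$

*that have a minimizer within $R$ of $x_0$. Assume that $\varphi$ is continuous, that each $\varphi(\cdot,s)$ is convex with $L$-Lipschitz gradient, and that $\nabla_x\varphi(z,\cdot)$ has $C^\alpha$ norm at most $G$ for each $z\in B$. Put $a=\alpha/k$ and*

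$$\vartheta=\frac2{1+2a}\quad\text{if } a\le\tfrac12,\qquad\qquad\vartheta=\frac{2+2a}{1+4a}\quad\text{if } a\ge\tfrac12 .$$

*For small $\varepsilon$, the complexity of this class is at most $C\varepsilon^{-\vartheta}\log^2(1/\varepsilon)$ in every dimension. It is at least $C^{-1}\varepsilon^{-\vartheta}/\log(1/\varepsilon)$ when $d\ge C\varepsilon^{-\vartheta}$. Here $C$ depends only on $k,\alpha,G,L,R$.*

*Proof.* The function $v$ is $G$-Lipschitz on $B$. Fix $z\in B$, divide the cube into $l^k$ equal subcubes, and approximate $\nabla_x\varphi(z,\cdot)$ on each by a Taylor polynomial. The coefficients span a space of dimension $O(l^k)$, and the error is $O(Gl^{-\alpha})$. Hence for every $n\ge1$ the gradients $\nabla_x\varphi(z,s)$ lie within $C_1Gn^{-a}$ of a subspace of dimension at most $n$, with $C_1=C_1(k,\alpha)$. By Lemma 5.2 we may use the profile

$$w(n,\eta)=C_1Gn^{-a}+\sqrt{2L\eta}.$$

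Put $\kappa=LR^2/\varepsilon$. The inequality in (2.1.1) holds if $n\le N^2/(8\kappa)$ and $n^a\sqrt N\ge2C_1\gamma$. Taking $n=\lfloor\min\{N,N^2/(8\kappa)\}\rfloor$ shows that

$$N=O\Big(1+\sqrt\kappa+\gamma^{2/(1+2a)}+(\gamma\kappa^a)^{2/(1+4a)}\Big)=O(\varepsilon^{-\vartheta}).$$

The upper bound follows from Theorem 2.2(a).

For the lower bound, rescale a fixed bump function to obtain $\chi_1,\dots,\chi_r:[0,1]^k\to[0,1]$. We choose them so that their supports are disjoint and do not cover the cube, each attains the value one, and

$$\Big\|\sum_j\chi_jg_j\Big\|_{C^\alpha}\le C_2r^a\max_j|g_j|\qquad\text{for all vectors } g_j,$$

with $C_2=C_2(k,\alpha)$. Given convex functions $v_j$, set $\varphi(x,s)=\sum_j\chi_j(s)v_j(x)$. Then $v=\max\{0,v_1,\dots,v_r\}$. We distinguish two cases. In both, $c>0$ is a small constant.

*Case* 1: $a>1/2$. Take the $v_j$ of (4.2.2), with $r=\lfloor c\,\varepsilon^{-3/(1+4a)}\rfloor$. Let $S$ be the largest power of two not exceeding $\varepsilon^{-(2a-1)/(1+4a)}/\log(1/\varepsilon)$. By (4.2.3),

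$$r^aG_0=O(c^{a+1/2}),\qquad L_0=O(c).$$

So $\varphi$ satisfies the hypotheses if $c$ is small. Lemma 4.3 gives the lower bound $rS/2$, which is of order $\varepsilon^{-\vartheta}/\log(1/\varepsilon)$.

*Case* 2: $a\le1/2$. Take $r=\lfloor c\,\varepsilon^{-\vartheta}\rfloor$, orthonormal vectors $u_1,\dots,u_r$, and

$$v_j(x)=2\varepsilon+(2\varepsilon\sqrt r/R)\,u_j\cdot x .$$

Then $r^a|\nabla v_j|=O(c^{a+1/2})$, so the hypotheses again hold. The minimum, zero, is attained at $-(R/\sqrt r)\sum_ju_j$. Choose the $u_j$ during the run as in Lemma 4.3, at most one per call. After fewer than $r$ calls, some $u_j$ can be taken orthogonal to the output, where $v\ge2\varepsilon$. ∎

We close with two further consequences of Theorem 2.2(a). In both, $v$ is assumed to have a minimizer within $R$ of $x_0$.

**5.4.** *Sums of ridge functions.* Let

$$v(x)=\frac1M\sum_{i=1}^M\psi_i(a_i\cdot x),$$

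with each $\psi_i$ convex and $1$-Lipschitz, and $|a_i|\le G$. Least absolute deviations and the hinge loss are of this form.

The matrix $\Sigma=M^{-1}\sum_ia_ia_i^{\mathsf T}$ has trace at most $G^2$. If $u$ is orthogonal to its leading $n$ eigenvectors, then

$$v(z+u)-v(z)\le\sqrt{u\cdot\Sigma u}\le G|u|/\sqrt n .$$

So $w(n,\eta)=G/\sqrt n$ is a valid profile, and $n=N$ in (2.1.1) gives $N=\lceil\gamma\rceil$. Thus $O(\gamma\Lambda^2)$ calls suffice, whatever $M$ and $d$ are. Smoothing [15] achieves the order $1/\varepsilon$ by using the individual terms. Here only values and subgradients of the sum are used.

**5.5.** *The problem of* [19, 20]. Let $v=\max_{j\le r}v_j$, where each $v_j$ is convex on $\mathbb R^d$ with $L$-Lipschitz gradient, and let $v$ be $G$-Lipschitz on $B$. Apply Lemma 5.2 to the span of the $\nabla v_j(z)$. We may take $w(n,\eta)=\sqrt{2L\eta}$ for $n\ge r$, and $w=\infty$ for $n<r$. Hence

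$$O\Big(\big(r+\sqrt{rLR^2/\varepsilon}\,\big)\Lambda^2\Big)$$

calls suffice, each needing the gradient of only one active piece.

Suppose now that there are constraints $g_i\le0$, $i=1,\dots,m$, with the $g_i$ convex and of the same smoothness. Suppose also that a constrained minimizer lies within $R$ of $x_0$ and has a Kuhn–Tucker multiplier of $\ell_1$-norm at most $c-1$, with $c$ known. The same argument applies to $v+c\max\{0,g_1,\dots,g_m\}$, with $r+m$ in place of $r$, $(1+c)L$ in place of $L$, and $G$ a Lipschitz constant of this function on $B$. At an $\varepsilon$-solution of the penalized problem, $v$ exceeds the constrained optimum by at most $\varepsilon$, and every $g_i$ is at most $\varepsilon$.

## REFERENCES

1. S. BUBECK, M. B. COHEN, J. R. LEE, AND Y. T. LEE, Metrical task systems on trees via mirror descent and unfair gluing, *SIAM J. Comput.* **50** (2021), 909–923.
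2. S. BUBECK AND Y. T. LEE, Black-box optimization with a politician, *in* "Proceedings of the 33rd International Conference on Machine Learning," 2016.
3. N. CESA-BIANCHI, A. CONCONI, AND C. GENTILE, A second-order perceptron algorithm, *SIAM J. Comput.* **34** (2005), 640–668.
4. I. FOMIN AND A. V. GASNIKOV, Saddle-point problems with a low-dimensional block do not need accurate inner solves, arXiv:2609.32441, 2026.
5. O. GÜLER, New proximal point algorithms for convex minimization, *SIAM J. Optim.* **2** (1992), 649–664.
6. C. GUZMÁN AND A. NEMIROVSKI, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* **31** (2015), 1–14.
7. S. HODA, A. GILPIN, J. PEÑA, AND T. SANDHOLM, Smoothing techniques for computing Nash equilibria of sequential games, *Math. Oper. Res.* **35** (2010), 494–512.
8. C. LEMARÉCHAL, F. OUSTRY, AND C. SAGASTIZÁBAL, The $\mathcal U$-Lagrangian of a convex function, *Trans. Amer. Math. Soc.* **352** (2000), 711–729.
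9. Z. LIN AND Z. ZHANG, Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization, arXiv:2601.14680, 2026.
10. Y. LIU, H. ZHAO, Y. XU, P. YUE, AND C. FANG, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization, preprint, 2023.
11. T. LOGINOV, A. GASNIKOV, Y. DORN, A. SHESTAKOV, N. TUPITSA, O. OSMANOV, AND D. DVINSKIKH, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910, 2026.
12. L. LOVÁSZ AND S. VEMPALA, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* **30** (2007), 307–358.
13. R. D. C. MONTEIRO AND B. F. SVAITER, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM J. Optim.* **23** (2013), 1092–1125.
14. A. S. NEMIROVSKY AND D. B. YUDIN, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.
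15. YU. NESTEROV, Smooth minimization of non-smooth functions, *Math. Programming* **103** (2005), 127–152.
16. YU. NESTEROV, Universal gradient methods for convex optimization problems, *Math. Programming* **152** (2015), 381–404.
17. Z. ŠIDÁK, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* **62** (1967), 626–633.
18. V. P. SREEDHARAN, A subgradient projection algorithm, *J. Approx. Theory* **35** (1982), 111–126.
19. V. P. SREEDHARAN, Subgradient projection algorithm II, *J. Approx. Theory* **41** (1984), 217–243.
20. V. P. SREEDHARAN, Extensions of subgradient projection algorithms, *J. Approx. Theory* (1986).
21. Z. ZHANG AND S. SRA, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions, arXiv:2507.19465, 2025.
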